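# Spherical Policies in Optimal Resetting at Small Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** "With enough time ahead, the exact shape of the goal hardly matters." We prove a version of this rule for a Brownian particle that may be reset to a fixed point and is rewarded according to its position at a deadline. The dimension is arbitrary. The reward is nonnegative with compact support, and the convex hull of that support avoids the resetting point. For every convex target and free resets, the optimal no-reset region converges, as the remaining time grows, to a ball whose boundary passes through the resetting point. The rescaled payoff converges to a universal Bessel profile. The same holds for rewards of any shape that are sufficiently distant. In both cases, for a small cost $c$, resetting is useful only during a window of length asymptotic to $(R/j)^2\log(1/c)$, where $R$ is the radius and $j$ is a Bessel zero. The region is close to the ball throughout this window, apart from a bounded time at each end. For the remaining rewards and free resets, the region approaches unions of disjoint congruent balls, outside a set of times of zero density.

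---

Restarting a random process can greatly improve its chance of completing a task [1,2]. A controller who observes the process must decide from which states a restart is worthwhile. De Bruyne and Mori [3] formulated this as an optimal control problem. They found that the particle should be left alone inside a time-dependent region and reset outside it, and that this region is governed by a moving boundary problem. For a rendezvous with a point on the line, they computed the smallest reward for which resetting is useful. They also observed numerically that the boundary exists only during a window of time before the deadline. They left open the treatment of the moving boundary in high dimensions.

The theory of impulse control characterizes the payoff in such problems by a quasi-variational inequality [4], but it does not give the shape of the region. For a symmetric target, symmetry suggests the answer. Following Dumitriu, Tetali and Winkler [5], Janson and Peres [6] showed that Brownian motion reaches a spherical target fastest if it restarts whenever it is farther from the target than the restarting point is. They proved an approximate version on the lattice, and the same rule is noted in [3] for a point reward and negligible cost. More recent work treats long-run average rewards with resetting boundaries [7] and steady states under position-dependent resetting rates [8]. We know of no result that identifies the optimal region for a final reward without symmetry.

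In this paper, we show that the optimal policy becomes symmetric even when the reward is not. A cube, a thin needle and a simplex all lead to a spherical boundary when resets are cheap and the deadline is distant.

We consider a particle in $\mathbb R^d$, $d\ge1$, with diffusion coefficient $D=1$ and no drift. It can be reset to the origin at a cost $c\ge0$, and $\tau$ denotes the time left. **Throughout, the final reward $g$ is a nonzero, finite, nonnegative measure with compact support, and the convex hull $K$ of this support does not contain the origin.** If $g$ is the indicator of a target, the expected reward is the probability of being in the target at the deadline. A point mass gives the rendezvous problem of [3].

Suppose first that decisions are allowed only at a finite set $\Pi\subset(0,\infty)$ of times. The optimal payoff $J^\Pi(x,\tau)$ then follows the heat equation from the initial datum $g$, and at each time in $\Pi$ it undergoes the step
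$$J^\Pi\longmapsto\max\{J^\Pi,\;J^\Pi(0,\tau)-c\}.\tag{1}$$
The optimal payoff and the no-reset region are
$$J_c=\sup_\Pi J^\Pi,\qquad \Omega_c(\tau)=\{x:\ J_c(x,\tau)>J_c(0,\tau)-c\}.\tag{2}$$
To isolate the part of the payoff that depends on position, we set
$$m_c(\tau)=\inf_xJ_c(x,\tau),\qquad w_c=J_c-m_c,\qquad \rho_c(\tau)=\max_xw_c(x,\tau).\tag{3}$$

The limiting profile is explicit. Let $b(|x|)$ be the radial solution of $\Delta b+b=0$ with $b(0)=1$. Let $j$ be the first positive zero of $b'$, which is the first positive zero of the Bessel function of order $d/2$. Then $b(j)<0$, and we define
$$\phi(x)=\frac{b(j|x|)-b(j)}{1-b(j)}\,\mathbf 1_{\{|x|<1\}},\qquad \beta=\frac{-b(j)}{1-b(j)}.\tag{4}$$
In the unit ball $\Delta\phi+j^2\phi=j^2\beta$, and both $\phi$ and $\nabla\phi$ vanish on the unit sphere. For $d=1$, we have $j=\pi$ and $\phi(x)=\cos^2(\pi x/2)$ on $(-1,1)$.

A *cluster* is a finite family of disjoint open balls $B(p_i,R)$ with $p_i\in K$ and $R=\min_i|p_i|$. The balls are thus congruent, and one of them touches the origin. Each cluster gives an exact solution of the moving boundary problem with free resets,
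$$w_*=e^{-\lambda\tau}\Phi(x),\qquad m_*=\beta(1-e^{-\lambda\tau}),\qquad \Phi(x)=\sum_i\phi\Big(\frac{x-p_i}{R}\Big),\qquad\lambda=\frac{j^2}{R^2}.\tag{5}$$
We say that the policy at $(c,\tau)$ is *$\varepsilon$-close* to the cluster if
$$\sup_x\Big|\frac{w_c(x,\tau)}{\rho_c(\tau)}-\Phi(x)\Big|\le\varepsilon,\qquad \bigcup_iB(p_i,R-\varepsilon)\subset\Omega_c(\tau)\subset\bigcup_iB(p_i,R+\varepsilon).\tag{6}$$
Our main results are the following three theorems.

**Theorem 1 (general rewards, free resets).** *There is a convex polytope $K^*\subset K$ with the following property. For every $\varepsilon>0$, the policy at $(0,\tau)$ is $\varepsilon$-close to some cluster whose centres have convex hull $K^*$, for all $\tau$ outside a set whose intersection with $[0,T]$ has measure $o(T)$.*

**Theorem 2 (convergence to one ball).** *The polytope $K^*$ is a single point in each of these cases:*

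*(a) $g$ has a log-concave density, for example the indicator of a convex body;*

*(b) $\operatorname{diam}K<2\operatorname{dist}(0,K)$.*

*Whenever $K^*=\{p\}$, the policy at $(0,\tau)$ is $\varepsilon$-close to the single ball $B(p,|p|)$ for every $\varepsilon>0$ and all sufficiently large $\tau$. Moreover, $\tau^{-1}\log\rho_0(\tau)\to-j^2/|p|^2$.*

**Theorem 3 (small positive cost).** *Suppose that $K^*=\{p\}$, and let $T_c=\sup\{\tau:\Omega_c(\tau)\neq\mathbb R^d\}$. Then*
$$T_c\sim\frac{|p|^2}{j^2}\log\frac1c\qquad(c\to0).\tag{7}$$
*For every $\varepsilon>0$ there is $A<\infty$ such that, for all sufficiently small $c>0$, the policy at $(c,\tau)$ is $\varepsilon$-close to $B(p,|p|)$ at every time $\tau\in[A,T_c-A]$.*

In these cases the limiting policy remembers only one point $p$ of the reward. It prescribes a reset whenever the particle is farther from $p$ than the origin is. For the rendezvous reward $\alpha\delta(x-x_f)$ we have $p=x_f$. Restoring units, the window observed in [3] therefore has length
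$$T\sim\frac{|x_f|^2}{j^2D}\,\log\frac{\alpha}{c\,|x_f|^d}\qquad(\alpha/c\to\infty).$$

The assumption $0\notin K$ cannot simply be dropped. Take $d=4$ and $c=0$, put $s=(1-\tau)_+$, and consider
$$U(x,\tau)=|x|^2\,(24s-|x|^2)_+^2+1536\,(1-s^3).$$
Substitution shows that $U$ solves the heat equation in $|x|^2<24s$ and is a supersolution everywhere. It is also minimal at the origin, so it bounds the payoff for the ring-shaped reward $U(\cdot,0)$. Resetting outside the ball $|x|^2<24s$ attains this bound in the limit of frequent decisions. For this reward the no-reset region collapses at $\tau=1$, and additional time has no value.

The proofs use moving planes [9,10]. It is classical that reflection inequalities hold for planes that miss $K$ [11], but this alone does not make a solution round [12]. Asymptotic symmetry is known for positive solutions of nonautonomous equations with Lipschitz nonlinearities [13], and unions of balls are known to arise in autonomous problems with compactly supported solutions [14]. Here $w_c$ is absorbed at the rate $m_c'(\tau)\mathbf 1_{\{w_c>0\}}$, which is discontinuous in $w_c$ and has an unknown time dependence.

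The main new step is Lemma 5. It uses a plane that moves in time to turn an approximate reflection inequality into an exact one, and it needs no regularity of the free boundary. Using absorption to remove small errors is an idea from the obstacle problem [15]. We also control time derivatives by scaling, in the spirit of [16], and preserve log-concavity by the splitting argument of [17].

To summarize, for convex or distant targets and cheap resets, the moving boundary problem of [3] has a universal asymptotic solution in every dimension. We obtain neither a formula for $p$ nor a rate of convergence of the shape. When $K^*$ is not a point, we do not know whether the exceptional times in Theorem 1 are needed. Rewards that surround the resetting point remain to be classified.

## Appendix A: Construction of the optimal payoff

This appendix fixes notation and collects the basic properties of $J_c$. We write $P_s=e^{s\Delta}$, $B_r=B(0,r)$ and $w(\tau)=w(\cdot,\tau)$, and $\|\cdot\|$ is the supremum norm. Solutions, supersolutions and subsolutions of the heat equation are called caloric, supercaloric and subcaloric. We use the maximum principles, Hopf's lemma and interior estimates [18], and the spatial analyticity of caloric functions.

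For a unit vector $e$ and $\ell\in\mathbb R$, let $H=\{x\cdot e>\ell\}$ and let $\sigma$ be the reflection in $\partial H$. For continuous $f$, set
$$V_{e,\ell}f=f\circ\sigma-f\ \text{ on }H,\qquad \ell_e(f)=\inf\{\ell:\ V_{e,\ell'}f\ge0\text{ for all }\ell'\ge\ell\}.$$
The function $f$ is nonincreasing in the direction $e$ on $\{x\cdot e\ge\ell_e(f)\}$. The quantity $\ell_e$ is lower semicontinuous under uniform convergence.

We call $f$ *centred* if $\ell_e(f)\le\max_{y\in K}y\cdot e$ for all $e$. Equivalently,
$$f(x)\ge f(x')\quad\text{whenever }|x-y|\le|x'-y|\text{ for all }y\in K.\tag{A1}$$
Let $r_0e_0$, with $|e_0|=1$, be the point of $K$ nearest to the origin, and let $r_1=\max_K|y|$. Define
$$\Gamma=\{x:\ x\cdot e_0<r_0,\ \ |x-y|<|y|\text{ for all }y\in K\}.$$
This set is open and convex. It contains $se_0$ for $0<s<r_0$, so $0\in\overline\Gamma$. A centred $f$ satisfies $f\ge f(0)$ on $\Gamma$, is nondecreasing there in the direction $e_0$, and satisfies $f\le f(0)$ outside $B_{2r_1}$.

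A *solution* on an open time interval is a pair $(w,m)$ of continuous functions such that:

- $w(x,\tau)\ge0$ is bounded on compact time intervals, and $m(\tau)$ is nondecreasing;
- $u=w+m$ is supercaloric everywhere and caloric on $\{w>0\}$.

Then $w$ is subcaloric, so $\|w(\tau)\|$ is nonincreasing. We will often use two further facts.

**(S1)** The negative part of $V_{e,\ell}w$ is subcaloric in $H$. Indeed, $V_{e,\ell}w<0$ implies $w>0$, and there $u\circ\sigma-u$ is supercaloric. Hence $\ell_e(w(\tau))$ is nonincreasing in $\tau$.

**(S2)** No directional derivative of $w(\tau)$ vanishes on an open subset of a bounded component of $\{w(\tau)>0\}$. By analyticity it would vanish on the whole component, although $w=0$ on the boundary.

**Lemma 1.** *Let $c\ge0$.*

*(i) The pair $(w_c,m_c)$ is a solution on $(0,\infty)$, $w_c(\tau)\le P_\tau g$, and*
$$m_c(\tau)=\max\Big\{0,\ \sup_{s\le\tau}J_c(0,s)-c\Big\}.\tag{A2}$$

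*(ii) The function $w_c(\tau)$ is centred, and $J_c$ is caloric in $\Gamma\times(0,\infty)$. Also $w_c\le c$ at the origin and outside $B_{2r_1}$.*

*(iii) On $[\tau+s,\infty)$, the functions $w_c$ and $m_c$ are Lipschitz in space and $\frac12$-Hölder in time, with constants at most $C_d\,\rho_c(\tau)/\sqrt s$.*

*(iv) If $g$ has a log-concave density, then $w_c(\tau)$ is log-concave.*

*(v) As $c\to0$, $(w_c,m_c)\to(w_0,m_0)$ uniformly in space and locally uniformly in time. For small $\tau$, $w_0(\tau)\not\equiv0$.*

*Proof.* Call $U$ a *majorant* if it is continuous, supercaloric, bounded below, and $U\ge U(0,\tau)-c$. A majorant that dominates $J^\Pi$ at one time dominates it at all later times.

Let $0\le\chi\le1$ be smooth, zero near the origin, and equal to one outside $B_{r_0/2}$. For large $C$, the function $\chi P_\tau g+C\tau$ is a majorant and dominates $P_\tau g$. Thus $J^\Pi(0,\tau)\le C\tau$ for every $\Pi$.

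Let $J^h$ correspond to the decision times $h,2h,\dots$, where $h=2^{-n}$. Let $m^h(\tau)$ be the maximum of $0$ and the numbers $J^h(0,kh)-c$ with $0<kh\le\tau$. Then $w^h=J^h-m^h$ follows the heat flow between decision times. At a decision time it is replaced by $(w^h-a)_+$, where $a\ge0$ is the jump of $m^h$. In particular, $0\le w^h(\tau)\le P_\tau g$ and
$$P_sw^h(\tau)-[m^h(\tau+s)-m^h(\tau)]\le w^h(\tau+s)\le P_sw^h(\tau).\tag{A3}$$

Both operations preserve each inequality $V_{e,\ell}\ge0$, and $P_sg$ satisfies (A1). Hence $w^h$ is centred, and the step (1) never changes $J^h$ on $\Gamma$. Both operations also preserve log-concavity. For the heat flow this is Prékopa's theorem that convolutions of log-concave functions are log-concave [17]. For the other operation it holds because $v\mapsto\log(e^v-a)$ is increasing and concave.

A decision does not increase $|V_{e,\ell}w^h|$. Comparison with the Dirichlet heat flow in $H$ therefore gives, at distance $y$ from $\partial H$,
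$$|V_{e,\ell}w^h(\tau+s)|\le\|w^h(\tau)\|\operatorname{erf}(y/\sqrt{4s}).$$
This is the spatial Lipschitz bound.

Next suppose that $J^h$ is $L$-Lipschitz at a decision time $\tau$. The majorant
$$U(x,t)=J^h(0,\tau)+L\,\frac{s+|x|^2+2d(t-\tau)}{2\sqrt s}$$
gives $m^h(\tau+s)-m^h(\tau)\le(d+1)L\sqrt s$. With (A3), this yields the Hölder bound, up to an error $O(\sqrt h)$ when $\tau$ is not a decision time.

As $h\to0$, the functions $J^h$ therefore increase locally uniformly to a continuous limit. This limit is a majorant that dominates $P_\tau g$, so it equals $J_c$. The functions $m^h$ converge to the right side of (A2), which equals $\inf_xJ_c$ because $0\le w^h\le P_\tau g$. Near a point where $w_c>0$, the function $J^h$ has no jumps for small $h$, so $J_c$ is caloric there. This proves (i)–(iv).

Finally, $J_c\uparrow J_0$ because the suprema over $c>0$ and over $\Pi$ commute. The convergence in (v) then follows from (ii) and (iii). The last claim follows from $J_0\ge P_\tau g$ and $m_0\le C\tau$. ∎

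For bounded continuous $f$, let $F^c_s(f)$ be the optimal payoff at the origin, defined by (1) and (2), with reward $f$ and remaining time $s$. The heat flow and the step (1) are convex, order preserving and nonexpansive. Hence $F_s^c$ is convex and $1$-Lipschitz in $f$. We also have
$$F^c_s\big(f(\gamma\,\cdot)\big)=F^c_{\gamma^2s}(f),\qquad J_c(0,\tau+s)=F^c_s\big(J_c(\tau)\big).\tag{A4}$$
The first identity is Brownian scaling. In the second, "$\ge$" holds because $J_c$ is a majorant, and "$\le$" holds because $J^\Pi(\tau)\le J_c(\tau)$.

## Appendix B: Rescaled limits far from the deadline

This appendix rules out collapse and proves compactness. We call a solution *pinned* if $w(\tau)$ is centred, $w(0,\tau)=0$, and $u$ is caloric in $\Gamma$ at all times. For a pinned solution, $w$ vanishes outside $B_{2r_1}$. By Lemma 1, $(w_0,m_0)$ is pinned and nonzero.

**Lemma 2.** *For a pinned solution with $w\not\equiv0$, the function $m$ is strictly increasing, and $w>0$ and $\partial_{e_0}w>0$ in $\Gamma$ at all times.*

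*Proof.* Suppose that $w(\tau_0)\not\equiv0$ and $\tau>\tau_0$. Then
$$m(\tau)=u(0,\tau)\ge \big(P_{\tau-\tau_0}u(\tau_0)\big)(0)>m(\tau_0).$$
The function $\partial_{e_0}w$ is nonnegative and caloric in $\Gamma$. If it vanished at a point of $\Gamma$ at time $\tau$, it would vanish on $\Gamma\times[\tau_0,\tau]$. By (S2), $w$ would vanish there too. Then $m=u$ would be caloric and hence constant, a contradiction.

Thus $\partial_{e_0}w(\tau)>0$ in $\Gamma$, which forces $w(\tau)>0$ there. Since $w$ is subcaloric, it is also nonzero at all times before $\tau_0$. So $\tau_0$ may be chosen arbitrarily. ∎

Given $c_n\ge0$ and $\tau_n$ with $\rho_n=\rho_{c_n}(\tau_n)>0$, define
$$w_n(x,t)=\frac{w_{c_n}(x,\tau_n+t)}{\rho_n},\qquad m_n(t)=\frac{m_{c_n}(\tau_n+t)-m_{c_n}(\tau_n)}{\rho_n},\qquad u_n=w_n+m_n.\tag{B1}$$
The sequence is *admissible* if $\tau_n\to\infty$ and $c_n/\rho_n\to0$. This implies $c_n\to0$. Convergence of solutions always means uniform convergence in space, locally uniformly in time.

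**Lemma 3.** *Every admissible sequence has a subsequence converging to a pinned solution $(w,m)$ on $\mathbb R$ with $\|w(0)\|=1$. Along this subsequence, $\nabla w_n$ is continuous and converges locally uniformly to $\nabla w$. Moreover, $\partial_tw$ and $\nabla^2w$ are locally square integrable.*

*Proof.* *Step 1: a bound on the decay.* Fix a ball $G$ with $\overline G\subset\Gamma$. Let $\psi>0$ be its first Dirichlet eigenfunction, with eigenvalue $\Lambda$, and set
$$Q_c(\tau)=\int_G\psi\,\partial_{e_0}w_c\,dx.$$
Since $\partial_{e_0}w_c$ is nonnegative and caloric in $\Gamma$, integration by parts gives $Q_c'\ge-\Lambda Q_c$ and $Q_c\le C\rho_c$.

Call an integer $k\ge2$ *good* for $c$ if $\rho_c(k-1)<e^{\Lambda+1}\rho_c(k)$. We claim that there is $\theta>0$ such that $Q_c(k+1)\ge\theta\rho_c(k)$ whenever $k$ is good and $c\le\theta\rho_c(k)$.

Otherwise, rescale a sequence of counterexamples with $\theta\to0$ as in (B1). By Lemma 1(ii) and (iii), a subsequence converges on $(-1,\infty)$ to a pinned solution. It has $\|w(0)\|=1$ and $\int_G\psi\,\partial_{e_0}w(1)=0$, which contradicts Lemma 2.

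For such $k$ we obtain, with a fixed $\kappa>0$,
$$\rho_c(k+s)\ge\kappa e^{-\Lambda s}\rho_c(k)\qquad(s\ge1).\tag{B2}$$
Choose an integer $N\ge1$ with $e^{-N}<\kappa$. One of $k+1,\dots,k+N$ must be good, since otherwise $\rho_c(k+N)\le e^{-(\Lambda+1)N}\rho_c(k)$.

For $c=0$ a good integer $k_0$ exists, because $Q_0(1)>0$ gives $\rho_0(\tau)\ge\text{const}\cdot e^{-\Lambda\tau}$ for $\tau\ge1$. By Lemma 1(v), $k_0$ is good for all small $c$. Now let $c$ be small, $\tau\ge k_0$ and $c\le\theta\rho_c(\tau)$. The largest good integer $k\le\tau$ exceeds $\tau-N$, so (B2) gives
$$\rho_c(\tau)\le\kappa^{-1}e^{\Lambda(N+1)}\rho_c(\tau+1).$$
An admissible sequence is therefore bounded on every compact time interval. Lemma 1(ii) and (iii) give a subsequence converging to a pinned solution.

*Step 2: times of bounded support.* Each fixed open time interval contains, for large $n$, a time $s_n$ at which $w_n$ vanishes outside $B_{5r_1}$. Otherwise, along a subsequence, (A1) would give $w_n>0$ in $B_{3r_1}$ throughout the interval. The limit $u$ would then be caloric in $B_{3r_1}$. But $u=m(t)$ outside $B_{2r_1}$, and $m$ is strictly increasing.

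*Step 3: regularity.* Put $f_n=w_n(s_n)$. By (A4),
$$u_n(0,s_n+\gamma^2s)=m_n(s_n)+F_s^{c_n/\rho_n}\big(f_n(\gamma\,\cdot)\big).\tag{B3}$$
The $f_n$ are uniformly Lipschitz and have uniformly bounded supports. Taking $s=1$ and $1\le\gamma\le2$ shows that $u_n(0,\cdot)$ is uniformly Lipschitz on $[s_n+1,s_n+4]$. By (A2), so is $m_n$. The interval in Step 2 was arbitrary, so
$$0\le(\partial_t-\Delta)u_n\le m_n'\le C$$
on each compact time interval, for large $n$. Interior $L^q$ estimates with large $q$ give the remaining claims. ∎

## Appendix C: Moving planes

This appendix shows that a reflection inequality improves strictly unless an entire component is symmetric. A solution $(z,m)$ is *regular* if $m$ is strictly increasing, $z$ is supported in a fixed ball, and $z$ is Lipschitz in space, locally uniformly in time. The pair $(w_0,m_0)$ and the limits in Lemma 3 are regular.

Let $(z,m)$ be regular on $I$, and suppose that $\ell\ge\ell_e(z(\tau))$ for all $\tau\in I$. A *contact point* for $(e,\ell)$ is a point of $H\times I$ where $z>0$ and $V_{e,\ell}z=0$.

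**Lemma 4.** *Let $(x,\tau)$ be a contact point, and let $\mathcal O$ be the component of $\{z(\tau)>0\}$ containing $x$.*

*(i) If $G\subset H$ is a domain containing $x$ and $z>0$ on $G\times[\tau',\tau]$, then all points of this cylinder are contact points.*

*(ii) The function $z(\tau)\mathbf 1_{\mathcal O}$ is invariant under $\sigma$.*

*(iii) $\ell=\ell_e(z(\tau))$.*

*Proof.* At points of $H$ where $z>0$, we also have $z\circ\sigma>0$. So $V_{e,\ell}z\ge0$ is caloric there, and (i) is the strong maximum principle.

The reflection inequalities for the planes between $\partial H$ and $x$ show that the segment from $x$ to $\sigma x$ lies in $\mathcal O$. Let $\mathcal O'$ be the component of $\mathcal O\cap\sigma\mathcal O$ containing $x$. By (i) and analyticity, $z\circ\sigma=z$ on $\mathcal O'$. At each point of $\partial\mathcal O'$ one of these two functions vanishes, so both do. Hence $\mathcal O'=\mathcal O$, which proves (ii).

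If $\ell>\ell_e(z(\tau))$, then near the midpoint of the segment $z(\tau)$ is both symmetric and nonincreasing in the direction $e$. So $\partial_ez=0$ there, contradicting (S2). ∎

**Lemma 5.** *Let $(z,m)$ be regular on $I\supset[0,3]$. Suppose that $\ell_0\ge\ell_e(z(\tau))$ on $I$ and that $(e,\ell_0)$ has no contact point. If $(w_n,m_n)$ are any solutions converging to $(z,m)$, then*
$$\limsup_n\ell_e(w_n(3))<\ell_0.$$

*Proof.* Take $e$ as the first axis and suppress the other coordinates. Write $u_n=w_n+m_n$ and
$$V_\ell(y,t)=w_n(\ell-y,t)-w_n(\ell+y,t),\qquad y\ge0.$$
Let $L>0$ be a spatial Lipschitz constant of $z$ on $[0,3]$. Choose $q_0>0$ smaller than both $m(1)-m(0)$ and $m(3)-m(2)$, and set
$$\eta=\min\{q_0/2,\ q_0^2/(12L)\}.$$
All statements below are for large $n$.

*Step 1: strictness where $w_n$ is not small.* There is $\kappa\in(0,1)$ such that
$$V_\ell(y,t)\ge\kappa y\quad\text{if }\ \ell\ge\ell_0-\kappa,\ \ t\in[0,2],\ \ w_n(\ell+y,t)\ge\eta.\tag{C1}$$
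Indeed, by the hypothesis and Lemma 4(iii), no $\ell\ge\ell_0$ has a contact point. By Hopf's lemma, $\partial_ez<0$ at the points of these planes where $z>0$. Counterexamples to (C1) with $\kappa\to0$ and $n\to\infty$ remain in a bounded set, and $\nabla w_n\to\nabla z$ locally uniformly in $\{z>0\}$. A limit point with $y>0$ would be a contact point. A limit point with $y=0$ would have $\partial_ez\ge0$. Both are impossible.

*Step 2: the violation becomes small.* Fix $\delta\in(0,\kappa]$, to be chosen below. Let $\ell\ge\ell_0-\delta$, and let $N$ be the negative part of $V_\ell$. Then
$$\|N(0)\|\le2L\delta+2\|w_n(0)-z(0)\|\le3L\delta.$$
By (C1), $0<w_n(\ell+y,t)<\eta$ on the set $\{N>0,\ 0\le t\le1\}$. On this set the function
$$\Psi=\frac{\eta+m_n(1)-u_n(\ell+y,t)}{m_n(1)-m_n(0)}$$
is caloric and nonnegative. It is at least $1$ at $t=0$ and at most $\eta/q_0$ at $t=1$. By (S1) and the maximum principle, $N\le3L\delta\,\Psi$ there. Hence $\|N(1)\|\le3L\delta\eta/q_0$.

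Comparison with the Dirichlet heat flow in the half-space for one more unit of time gives
$$V_\ell(y,2)\ge-aq_0y,\qquad a=3L\delta\eta/q_0^2\le\delta/4.\tag{C2}$$

*Step 3: a moving plane removes the violation.* For $2\le t\le3$, put $\ell(t)=\ell+2a(t-2)$ and
$$Y(y,t)=e^{ay}\big[u_n(\ell(t)+y,t)-m_n(3)\big],\qquad Z(y,t)=Y(-y,t)-Y(y,t).$$
Direct computation gives $(\partial_t-\Delta+a^2)Y\ge0$, with equality where $w_n(\ell(t)+y,t)>0$. We show that $Z\ge0$ for $y\ge0$.

Where $w_n(\ell(t)+y,t)=0$, we have
$$Z\ge(e^{ay}-e^{-ay})\,[m_n(3)-m_n(t)]\ge0.$$
Elsewhere $Z$ is a supersolution of $\partial_t-\Delta+a^2$. Also $Z=0$ at $y=0$.

It remains to check $t=2$. With $q=m_n(3)-m_n(2)\ge q_0$,
$$e^{ay}Z(y,2)=V_\ell(y,2)+(e^{2ay}-1)\,[q-w_n(\ell+y,2)].$$
If $w_n(\ell+y,2)\le q/2$, this is nonnegative by (C2). Otherwise (C1) applies, and the right side is at least $\kappa y-(e^{2ay}-1)\|w_n(2)\|$. In this case $y$ is bounded independently of $n$, $\ell$ and $\delta$. So this expression is nonnegative once $\delta$, and with it $a$, is small enough.

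Since $Z$ grows at most exponentially, the maximum principle gives $Z\ge0$ up to $t=3$. At that time the inequality reads
$$w_n(\ell+2a-y,3)\ge e^{2ay}\,w_n(\ell+2a+y,3).$$
It holds for every $\ell\ge\ell_0-\delta$. Therefore $\ell_e(w_n(3))\le\ell_0-\delta/2$. ∎

## Appendix D: Identification of the clusters

This appendix classifies the limits that we need. A solution $(z,m)$ on $\mathbb R$ is *recurrent* if $a_nz(\cdot,t_n+\cdot)\to z$ for some $t_n\to\infty$ and $a_n>0$. A point $p$ is a *centre at time $\tau$* if some component of $\{z(\tau)>0\}$ is a ball about $p$ on which $z(\tau)$ is radial and nonincreasing. A *permanent centre* is a centre at all times.

**Lemma 6.** *For a nonzero, regular, recurrent solution $(z,m)$, the set $\{z(\tau)>0\}$ consists at every time of the balls about finitely many permanent centres.*

*Proof.* By recurrence and lower semicontinuity,
$$\ell_e(z(\tau))\le\liminf_n\ell_e(z(t_n+\tau)).$$
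Together with (S1), this shows that $\ell_e(z(\tau))$ is a constant $\ell_e$. It is finite because $z$ is nonzero and has bounded support.

*Step 1: centres exist at late times.* Fix $T\ge1$. Apply Lemma 5 to the constant sequence, after a time shift. It shows that each $(e,\ell_e)$ has a contact point at a time greater than $T$. By Lemma 4(i), this point can be chosen with rational coordinates. By Baire's theorem, one rational point $(x,\tau_0)$ is a contact point for a set $E$ of directions that is dense in a nonempty open subset of the sphere.

Let $\mathcal O$ be the component of $\{z(\tau_0)>0\}$ containing $x$, and let $p$ be the barycentre of $z(\tau_0)\mathbf 1_{\mathcal O}$. By Lemma 4(ii), $p\cdot e=\ell_e$ for all $e\in E$. By continuity, $z(\tau_0)\mathbf 1_{\mathcal O}$ is invariant under the reflections through $p$ with normals in an open set.

Such a function is radial about $p$. This is immediate for $d=1$. For $d\ge2$, the group generated by these reflections has open orbits on each sphere about $p$, and spheres are connected. Since $z$ is nonincreasing along the rays from $p$ with directions in $E$, the point $p$ is a centre at time $\tau_0$.

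*Step 2: a centre persists at earlier times.* Suppose that $z(p,\cdot)>0$ on $[\tau,\tau_0]$. Apply Lemma 4(i) to small half-balls about $p$, and then apply Lemma 4(ii). The same reflections show that $p$ is a centre throughout $[\tau,\tau_0]$.

At a centre, $\partial_\tau(z+m)=\Delta z\le0$. Hence
$$z(p,\tau)\ge z(p,\tau_0)+m(\tau_0)-m(\tau).\tag{D1}$$
So $z(p,\cdot)$ cannot reach zero as time decreases, and $p$ is a centre at all times $\tau\le\tau_0$.

In particular, $z(p,0)\ge m(1)-m(0)>0$. Since $z(0)$ is Lipschitz with bounded support, only finitely many of its components reach this height. One point $p$ therefore occurs for arbitrarily large $T$, and it is a permanent centre.

*Step 3: removal of a ball.* The restriction of $z$ to the ball about $p$ is
$$z^p(x,\tau)=\min_{0\le s\le1}z(p+s(x-p),\tau).$$
This formula shows that $z^p$ is continuous and that $z-z^p$ is recurrent.

The pair $(z-z^p,m)$ is again a regular solution. Only the supercaloricity of $z-z^p+m$ needs checking. Where $z^p>0$, this function locally equals the nondecreasing function $m$. Elsewhere, a smooth test function touching it from below also touches $z+m$ from below.

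If $z-z^p\not\equiv0$, we repeat the argument. Each repetition removes a component of $z(0)$ of height at least $m(1)-m(0)$, so the process terminates. ∎

**Lemma 7.** *Let $(w,m)$ be a limit given by Lemma 3.*

*(a) If it is recurrent, it is a cluster solution (5).*

*(b) If $\ell_e(w(\tau))\le p\cdot e$ for all $e$ and $\tau$, it is the solution (5) for the single ball $B(p,|p|)$.*

*Proof.* In case (b), using both $e$ and $-e$ shows that $w$ is radial and nonincreasing about $p$. In both cases, therefore, $\{w>0\}$ consists of balls about permanent centres. By (S2), each centre is a strict local maximum. Since $w$ is centred, each centre lies in $K$.

By Lemma 2, the connected set $\Gamma\times\mathbb R$ lies in $\{w^{p_1}>0\}$ for a single centre $p_1$. Since $0\in\overline\Gamma$ and $w(0,\tau)=0$, the ball about $p_1$ has radius $R=|p_1|$ at all times.

In this ball let $r=|x-p_1|$ and $f=-\partial_rw\ge0$. The function $-\partial_1w=f(r,\tau)(x-p_1)_1/r$ is caloric. It vanishes on the boundary because $w\ge0$ is $C^1$ in space. The Dirichlet eigenfunctions with this angular dependence have radial parts $\psi_k(r)=-b'(j_kr/R)$, where $j=j_1<j_2<\cdots$ are the positive zeros of $b'$. Thus
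$$a_k(\tau):=\int_0^Rf\,\psi_k\,r^{d-1}dr=a_k(0)\,e^{-j_k^2\tau/R^2}.$$
Since $|\psi_k|\le C_k\psi_1$ and $f\ge0$, we have $|a_k(\tau)|\le C_ka_1(\tau)$. Letting $\tau\to-\infty$ gives $a_k=0$ for $k\ge2$. Hence, for some $M>0$,
$$w^{p_1}=Me^{-\lambda\tau}\phi\big((x-p_1)/R\big),\qquad m=M\beta(1-e^{-\lambda\tau}).$$
The second formula follows because $w+m$ is caloric in the ball and $m(0)=0$. This proves (b), with $M=1$ by normalization.

In case (a), the function $W=e^{\lambda\tau}w$ satisfies, almost everywhere,
$$\partial_\tau W=\Delta W+\lambda W-M\lambda\beta\,\mathbf 1_{\{W>0\}}.$$
Since $\partial_\tau W=0$ almost everywhere on $\{W=0\}$, the energy
$$\mathcal E=\int\Big(\tfrac12|\nabla W|^2-\tfrac\lambda2W^2+M\lambda\beta W\Big)dx$$
has derivative $-\int(\partial_\tau W)^2dx$.

Evaluating the recurrence at $p_1$ gives $a_ne^{-\lambda t_n}\to1$, so $W(\cdot,t_n+\cdot)\to W$. Lower semicontinuity of $\mathcal E$ now forces $\mathcal E$ to be constant. Thus $W$ is stationary.

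On the ball about $p_i$ it follows that $W=M\beta+M_i\,b(\sqrt\lambda\,|x-p_i|)$ for a constant $M_i$. This function is radially nonincreasing, and it vanishes with its gradient on the boundary. These conditions force the radius to be $j/\sqrt\lambda=R$ and give $W=M\phi((x-p_i)/R)$. Again $M=1$. ∎

## Appendix E: From the payoff to the policy

Convergence of the payoff alone does not locate the reset set at a given instant, because $m_n$ could be flat on very short intervals. This appendix excludes that possibility, using the convexity of the payoff as a function of the reward.

**Lemma 8.** *If an admissible sequence converges to a cluster solution, then for every $\varepsilon>0$ the policy at $(c_n,\tau_n)$ is $\varepsilon$-close to that cluster for large $n$.*

*Proof.* By (A2), $\Omega_{c_n}(\tau_n)\supset\{w_n(0)>0\}$. So only the outer inclusion in (6) needs proof, and we may pass to subsequences.

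Choose times $s_n\in(-4,-3)$ as in Step 2 of Lemma 3, with $s_n\to s_*$. Put $\mu=e^{-\lambda s_*}$, $f_n=w_n(s_n)$ and $h_n=x\cdot\nabla f_n$. By Lemma 3, $f_n\to\mu\Phi$ and $h_n\to\mu\,x\cdot\nabla\Phi$ uniformly.

Write $F_s=F_s^{c_n/\rho_n}$, and take the right derivative of (B3) at $\gamma=1$. Since $F_s$ is Lipschitz and convex, for every $\zeta>0$ we get
$$2s\,\partial_t^+u_n(0,s_n+s)=\lim_{\xi\downarrow0}\frac{F_s(f_n+\xi h_n)-F_s(f_n)}{\xi}\ge\frac{F_s(f_n)-F_s(f_n-\zeta h_n)}{\zeta}.\tag{E1}$$
We estimate the last quotient uniformly for $s\in[1,5]$. By (B3), $F_s(f_n)\to\mu m_*(s)$. Since $\Phi$ is $C^{1,1}$ with compact support,
$$\big\|f_n-\zeta h_n-\mu\Phi\big((1-\zeta)\,\cdot\big)\big\|\le C\zeta^2+o(1)\qquad(0<\zeta<\tfrac12).$$
The function $\mu(w_*+m_*)$ is a majorant for every cost. Hence (A4) gives
$$F_s(f_n-\zeta h_n)\le\mu\,m_*\big((1-\zeta)^2s\big)+C\zeta^2+o(1).$$
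The right side of (E1) is therefore at least $2s\mu m_*'(s)-C'\zeta-o(1)/\zeta$. Fix $\zeta$ small and then take $n$ large. We obtain $\partial_t^+u_n(0,t)\ge\kappa>0$ on $[-2,1]$.

For large $n$ we also have $m_n(-1)>m_n(-2)$. By (A2), it follows that $m_n=u_n(0,\cdot)-c_n/\rho_n$ on $[-1,1]$. Hence $m_n'\ge\kappa$ there, and $\Omega_{c_n}(\tau_n)=\{w_n(0)>0\}$.

Let $x_0$ be at distance at least $\varepsilon$ from the cluster. On $B(x_0,\varepsilon)\times[-1,0]$ we have $w_n\to0$, uniformly in $x_0$. For large $n$, the nonnegative function
$$v=\frac{\kappa}{4d}|x-x_0|^2-\frac\kappa2\,t$$
thus dominates $w_n$ on the parabolic boundary. Where $w_n>0$, we have $(\partial_t-\Delta)w_n\le-\kappa=(\partial_t-\Delta)v$. So $w_n\le v$ in the cylinder, and $w_n(x_0,0)=0$. ∎

## Appendix F: Proofs of Theorems 1–3

*Proof of Theorem 1.* Extend $(w_0,m_0)$ to times below $1$ by its value at time $1$. Let $X_\tau$ be the rescaling (B1) at time $\tau$, with $c=0$. The $X_\tau$ form an orbit of the continuous flow that shifts time and renormalizes. By Lemmas 2 and 3, the forward orbit has compact closure. Let $\omega$ be its set of limit points as $\tau\to\infty$.

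Every weak limit of the measures $T^{-1}\int_0^T\delta_{X_\tau}d\tau$, as $T\to\infty$, is an invariant probability measure on $\omega$. By Poincaré's recurrence theorem, almost every point for such a measure is recurrent. By Lemma 7(a), the measure is carried by the set $\mathcal C$ of cluster solutions in $\omega$. This set is thus nonempty. It is closed, since the radii lie in $[r_0,r_1]$ and the centres lie in $K$. Consequently,
$$\frac1T\int_0^T\operatorname{dist}(X_\tau,\mathcal C)\,d\tau\to0.$$
By Lemma 8 and compactness, the policy is $\varepsilon$-close to a member of $\mathcal C$ whenever $\tau$ is large and $\operatorname{dist}(X_\tau,\mathcal C)$ is small. The remaining times have density zero.

It remains to identify $K^*$. By (S1), the limit $\ell_e^*=\lim_{\tau\to\infty}\ell_e(w_0(\tau))$ exists. Take any member of $\mathcal C$, with profile $\Phi$. Lower semicontinuity gives
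$$\max_ip_i\cdot e=\ell_e(\Phi)\le\ell_e^*.$$
If $\ell_0>\ell_e(\Phi)$, there is no contact point by Lemma 4(iii), so Lemma 5 gives $\ell_e^*<\ell_0$. Thus $\ell^*_e=\max_ip_i\cdot e$. The centres of every member of $\mathcal C$ therefore have the same convex hull $K^*$, whose support function is $\ell_e^*$. ∎

*Proof of Theorem 2.* In case (a), every profile in $\mathcal C$ is log-concave by Lemma 1(iv). Its positivity set is convex and hence is a single ball. In case (b), two distinct centres would be at distance at least $2R\ge2r_0>\operatorname{diam}K$, which is impossible.

Now suppose that $K^*=\{p\}$. We prove a statement that also covers positive costs:

**(F)** *Every admissible sequence converges to the solution (5) for the single ball $B(p,|p|)$.*

Fix $e$ and $\ell_0>p\cdot e=\ell_e^*$. Choose $\tau'$ with $\ell_e(w_0(\tau'))<\ell_0$. By Lemma 4(iii), $w_0$ has no contact point for $(e,\ell_0)$ on $(\tau',\infty)$. The unscaled solutions $(w_{c_n},m_{c_n})$ converge to $(w_0,m_0)$ by Lemma 1(v). Lemma 5 and (S1) therefore give, for large $n$,
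$$\ell_e(w_{c_n}(\tau))\le\ell_0\quad\text{for all }\tau\ge\tau'+4.$$
Every subsequential limit thus satisfies the hypothesis of Lemma 7(b). Together with Lemma 3, this proves (F).

Taking $c_n=0$, Lemma 8 gives the convergence of the policy. Statement (F) also gives $\rho_0(\tau+1)/\rho_0(\tau)\to e^{-\lambda}$ with $\lambda=j^2/|p|^2$, which yields the decay rate. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,\lambda)$. By (F) and Lemma 8, there are $\theta>0$ and $\tau_1$ with the following property. Whenever $\tau\ge\tau_1$ and $0<c\le\theta\rho_c(\tau)$, the policy is $\varepsilon$-close to the ball and
$$\Big|\log\frac{\rho_c(\tau+1)}{\rho_c(\tau)}+\lambda\Big|\le\varepsilon,\qquad m_c(\tau+1)-m_c(\tau)\ge c.\tag{F1}$$
Indeed, counterexamples with $\theta\to0$ and $\tau_1\to\infty$ would form an admissible sequence.

The function $\rho_c$ is continuous and nonincreasing. It tends to zero because $w_c\le P_\tau g$. Moreover, $\rho_c(\tau_1)\to\rho_0(\tau_1)>0$ as $c\to0$. For small $c$ there is therefore a last time $\tau_c>\tau_1$ with $\rho_c(\tau_c)=c/\theta$. Iterating (F1) gives
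$$\frac{\log(1/c)}{\lambda+\varepsilon}-C\le\tau_c\le\frac{\log(1/c)}{\lambda-\varepsilon}+C,\tag{F2}$$
with $C$ independent of $c$. Since $\Omega_c(\tau_c)$ is bounded, $T_c\ge\tau_c$.

For the upper bound, put $f=(w_c(\tau_c)-c)_+$. This function is at most $c/\theta$ and vanishes outside $B_{2r_1}$. Consider the caloric function $m_c(\tau_c+1)+P_sf$ for $0\le s\le1$. By (F1), it dominates $J_c(\tau_c)$ at $s=0$. It also dominates $J_c(\tau_c+s)$ wherever $w_c=0$, and $J_c$ is caloric elsewhere. The maximum principle gives $w_c(\tau_c+1)\le P_1f$.

Since $w_c$ is subcaloric, for $s\ge1$ we obtain
$$w_c(0,\tau_c+s)\le P_sf(0)\le(4\pi s)^{-d/2}\,|B_{2r_1}|\,\frac c\theta.$$
This is less than $c$ for all $s\ge s_\theta$, where $s_\theta\ge1$ does not depend on $c$. When $w_c(0,\tau)<c$, we have $J_c\ge m_c>J_c(0,\tau)-c$ everywhere, so $\Omega_c(\tau)=\mathbb R^d$.

Hence $\tau_c\le T_c\le\tau_c+s_\theta$. The statement about the shape follows with $A=\max\{\tau_1,s_\theta\}$. Since $\varepsilon$ was arbitrary, (F2) gives (7). ∎

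## References

[1] M. R. Evans and S. N. Majumdar, Phys. Rev. Lett. **106**, 160601 (2011).

[2] M. R. Evans, S. N. Majumdar, and G. Schehr, J. Phys. A **53**, 193001 (2020).

[3] B. De Bruyne and F. Mori, *Resetting in stochastic optimal control*, Phys. Rev. Research **5**, 013122 (2023); arXiv:2112.11416.

[4] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasi-Variational Inequalities* (Gauthier-Villars, 1984).

[5] I. Dumitriu, P. Tetali, and P. Winkler, SIAM J. Discrete Math. **16**, 604 (2003).

[6] S. Janson and Y. Peres, *Hitting times for random walks with restarts*, arXiv:1005.4275.

[7] S. Nikitin, *Diffusions with resetting boundaries: ergodic control and renewal optimization*, arXiv:2606.22990.

[8] T. D. Keidar and S. Reuveni, *Localization delocalization transition in diffusion with adaptive resetting*, arXiv:2608.27090.

[9] J. Serrin, Arch. Rational Mech. Anal. **43**, 304 (1971).

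[10] B. Gidas, W.-M. Ni, and L. Nirenberg, Commun. Math. Phys. **68**, 209 (1979).

[11] C. K. R. T. Jones, Rocky Mountain J. Math. **13**, 355 (1983); D. G. Aronson and L. A. Caffarelli, Trans. Amer. Math. Soc. **280**, 351 (1983).

[12] L. Rossi, *Symmetrization and anti-symmetrization in parabolic equations*, arXiv:1604.03825.

[13] P. Poláčik, Comm. Partial Differential Equations **30**, 1567 (2005).

[14] C. Cortázar, M. Elgueta, and P. Felmer, Comm. Partial Differential Equations **21**, 507 (1996); C. Cortázar, M. del Pino, and M. Elgueta, Indiana Univ. Math. J. **47**, 541 (1998).

[15] L. A. Caffarelli, J. Fourier Anal. Appl. **4**, 383 (1998).

[16] P. Bénilan and M. G. Crandall, *Regularizing effects of homogeneous evolution equations*, in *Contributions to Analysis and Geometry* (Johns Hopkins University Press, 1981).

[17] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

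[18] G. M. Lieberman, *Second Order Parabolic Differential Equations* (World Scientific, 1996).
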